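# Convergence of HODL Training for Nonsmooth Non-Expansive Subanalytic Operators under Slowly Vanishing Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Optimization-Derived Learning (HODL) trains a non-expansive operator so that one of its fixed points has a small loss. Its theory describes limits of minimizers of unrolled surrogates and, for smooth contractions, limits of their stationary points. It leaves open whether training itself converges. We prove that it does for locally Lipschitz subanalytic models with smooth convex losses and compact convex constraints, provided the aggregation weight vanishes at a suitably slow rate. A vanishing ridge term is added when the loss is not strongly convex. We assume no contraction, uniqueness of fixed points, smoothness of the operator or error bound, and the hierarchical objective may be discontinuous. One schedule works for every such model: learning rate proportional to $1/t$ and aggregation weight proportional to $\exp(-\sqrt{\log t})$. From every initialization, and for every order of the samples within epochs, the whole parameter sequence converges, the fixed-point residual vanishes, and the loss tends to one of finitely many values. This holds for unrolling with growing depth, and for a single-loop rule with one forward and one backward step per update. The limit is stationary in a generalized sense. If training starts with a nearly optimal value and far enough along the schedule, the limit is globally optimal.

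## 1 Introduction

Optimization-derived learning builds a network by repeating one step of an iterative method and making parts of that step trainable. Liu et al. [1] formulated this practice as the hierarchical problem

$$\min_{u\in U,\ \omega\in\Omega}\ \ell(u,\omega)\quad\text{s.t.}\quad u=\mathcal T(u,\omega),\tag{1}$$

where $\mathcal T(\cdot,\omega)$ is non-expansive in a metric that depends on the parameter $\omega$. Their algorithm mixes a small gradient step on the loss into the fixed-point iteration, which they call aggregation. It then backpropagates through the iteration and updates $\omega$.

The theorems of [1] concern surrogate problems. One assumes that each surrogate is minimized globally. The other starts from nearly stationary points of the surrogates and requires a smooth contraction. Yet the intended operators contain ReLU and soft thresholding, and spectral normalization makes them only non-expansive. We ask what the training sequence does for such operators.

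There are three obstacles. First, the fixed-point set can jump, so the optimal loss as a function of $\omega$ can be discontinuous. Second, the regularized objective changes during training, and its Lipschitz constant can diverge as aggregation is switched off. Third, Jacobians switch at kinks, so an adjoint variable need not settle and a training step need not decrease the loss.

**Table 1.** Scope of the closest results.

| Work | Setting | Conclusion concerns |
|---|---|---|
| [1, Thm. 3.1] | Non-expansive operator | Global minimizers of surrogates |
| [1, Thm. 3.2] | Smooth contraction | Stationary points of surrogates |
| [4] | Smooth convex lower level | KKT residuals during training |
| [10] | Nonsmooth contraction | Derivatives at a fixed parameter |
| [11] | Exact equilibria, invertible generalized Jacobians | Cluster points of training |
| [13] | One fixed Lipschitz objective | The whole subgradient sequence |
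| This paper | Nonsmooth non-expansive subanalytic operator, slow aggregation | The whole parameter sequence |

### 1.1 Related Works

Aggregation comes from sequential averaging [3] and bilevel descent aggregation [2]. Updating a state, an adjoint and a parameter together goes back to one-shot design optimization [6] and is used for smooth, strongly convex lower levels in [5]. The closest algorithm to our single-loop rule is that of [4], which combines these updates with vanishing aggregation for smooth convex lower levels. Other treatments of multiple lower-level solutions use Morse-type conditions [7], [8].

On the nonsmooth side, we model backpropagation by the conservative Jacobians of Bolte and Pauwels [9]. Our hypergradient set is built from the limiting Jacobian that [10] introduced for contractions. Subsequential convergence of subgradient methods on tame functions is proved in [12]. Lai and Song [13] obtain convergence of the whole sequence for a fixed objective and steps of order $1/t$, by following the iterates near strata at several scales. We use that general idea. Here the objective degenerates and its derivatives are only available through an inner iteration.

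Schechtman [14] studies limits of gradients of definable families, which is related to our Lemma B.3. The proof of that lemma adapts the argument of Kurdyka [15], which follows points of nearly minimal gradient across level sets.

### 1.2 Our Contributions

Under Assumptions 3.1 and 3.2 and the schedule conditions of Section 3, we prove the following.

- The parameters and the loss converge, and the fixed-point residual vanishes. This holds for unrolled and for single-loop training, with no genericity assumption.
- There is a gap $\delta>0$ such that training reaches a global solution of (1) if it starts within $\delta$ of the optimal value and far enough along the schedule. The solution may be a discontinuity of the objective.
- The limit is stationary in a generalized sense. For strongly convex losses and smooth interior limits, this gives an approximate KKT condition, which becomes exact under an error bound.

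The main tool is a descent inequality (Proposition C.3) whose error vanishes even though the Lipschitz constant diverges.

## 2 The Proposed Algorithmic Framework

### 2.1 The Hierarchical Model

There are $m$ samples or fixed mini-batches. Sample $i$ has a state $u_i\in U\subset\mathbb R^n$, an operator $\mathcal D_i$ and a loss $\ell_i$. The parameter $\omega\in\Omega\subset\mathbb R^p$ is shared. Fix $\alpha\in(0,1)$ and put $\mathcal T_i=(1-\alpha)I+\alpha\mathcal D_i$.

We read (1) with $u=(u_1,\dots,u_m)\in U^m$, $\mathcal T=(\mathcal T_i)_i$ and $\ell=\sum_i\ell_i$. Its value function is

$$\varphi(\omega)=\min\{\ell(u,\omega):u\in U^m,\ u=\mathcal T(u,\omega)\}.$$

Let $G_\omega\succ0$ be the metric and let $\mu\in(0,1)$. For a weight $s\ge0$, write $x=(s,\omega)$. The aggregated step is

$$\Phi_i(u,x)=\operatorname{Proj}_{U,G_\omega}\Big(\mu\big[u-sG_\omega^{-1}(\nabla_u\ell_i(u,\omega)+\eta su)\big]+(1-\mu)\mathcal T_i(u,\omega)\Big).\tag{2}$$

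If the losses are strongly convex in $u$, uniformly in $\omega$, we take $\eta=0$, and (2) is the step of [1]. Otherwise we take $\eta=1$.

Backpropagation through (2) uses a pair $(A,B)\in\mathcal J_i(u,x)$ of generalized derivatives with respect to $u$ and $\omega$. The set $\mathcal J_i$ is specified in Section 3.

### 2.2 Solution Strategy

**Algorithm 1.** Start at an epoch $t_0\ge1$ with $\omega\in\Omega$, $u_i\in U$ and $\lambda_i=0$. In each epoch $t\ge t_0$, visit every sample once, in any order. At each visit, compute $g$ and set

$$\omega\leftarrow\operatorname{Proj}_\Omega(\omega-\gamma_tg).$$

A run uses one of the following two rules for $g$.

- **Single loop.** Take $(A,B)\in\mathcal J_i(u_i,s_t,\omega)$ and set, in this order,
$$g=\nabla_\omega\ell_i(u_i,\omega)+B^\top\lambda_i,\qquad \lambda_i\leftarrow\operatorname{clip}\big(A^\top\lambda_i+\nabla_u\ell_i(u_i,\omega)\big),\qquad u_i\leftarrow\Phi_i(u_i,s_t,\omega).$$
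Here $\operatorname{clip}$ projects onto the Euclidean ball of radius $s_t^{-3}$.

- **Unrolling.** From any $u_{(0)}\in U$, compute $u_{(k)}=\Phi_i(u_{(k-1)},s_{t,k},\omega)$ for $k\le K_t$, with weights $s_{t,1}\ge\dots\ge s_{t,K_t}=s_t$. Set $u_i\leftarrow u_{(K_t)}$. With $(A_k,B_k)\in\mathcal J_i(u_{(k-1)},s_{t,k},\omega)$, set
$$g=\nabla_\omega\ell_i(u_i,\omega)+\sum_{k=1}^{K_t}B_k^\top A_{k+1}^\top\cdots A_{K_t}^\top\nabla_u\ell_i(u_i,\omega).$$

We write $u^t,\lambda^t,\omega^t$ for the values at the start of epoch $t$, and $x^t=(s_t,\omega^t)$.

## 3 Theoretical Analysis

We call a set *tame* if it is globally subanalytic. A map is tame if its graph is. For the model data we only require this over compact tame subsets of the domain. Semialgebraic maps, analytic maps and their locally Lipschitz compositions qualify.

**Assumption 3.1.** The sets $U$ and $\Omega$ are compact, convex and tame. For $u\in\mathbb R^n$ and $\omega$ in a neighborhood of $\Omega$:

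1. $\mathcal D_i$, $G_\omega$, $\ell_i$ and $\nabla\ell_i$ are tame and locally Lipschitz.
2. $0\prec G_{lb}\preceq G_\omega\preceq G_{ub}$, and $\mathcal D_i(\cdot,\omega)$ is non-expansive for $\|\cdot\|_{G_\omega}$.
3. $\ell_i(\cdot,\omega)$ is convex and $L_\ell$-smooth.

For $\omega\in\Omega$, each $\mathcal D_i(\cdot,\omega)$ has a fixed point in $U$.

A *conservative Jacobian* of a locally Lipschitz map $F$ is a locally bounded set-valued map with closed graph and nonempty values that satisfies the chain rule along curves. That is, for every absolutely continuous curve $z$ and almost every $r$, we have $(F\circ z)'(r)=Jz'(r)$ for all its elements $J$ at $z(r)$. Clarke Jacobians of locally Lipschitz tame maps are conservative, and the sum and chain rules preserve conservativity [9].

**Assumption 3.2.** Backpropagation through $\mathcal D_i$ selects from a tame conservative Jacobian whose $u$-blocks have $G_\omega$-operator norm at most one.

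The Clarke Jacobian always satisfies this assumption. We define $\mathcal J_i$ by applying the sum and chain rules to (2). We use Assumption 3.2 for $\mathcal D_i$, and Clarke Jacobians for the projection, for $G_\omega^{-1}\nabla_u\ell_i$ and for $G_\omega^{-1}u$.

Put $\bar s=\min\{1,\lambda_{\min}(G_{lb})/(L_\ell+1)\}$, $L_t=\lceil s_t^{-3}\rceil$ and $\Gamma_t=\sum_{l\le t}\gamma_l$.

**Definition 3.1.** A schedule is *$q$-admissible* if all weights lie in $(0,\bar s]$, the positive sequences $\gamma_t,s_t$ are nonincreasing, $s_t\to0$, $\Gamma_t\to\infty$, and for some $C$ and all large $t$,

$$s_t-s_{t+1}\le C\gamma_ts_t,\qquad \gamma_t\le s_t^q.\tag{3}$$

For unrolling we also require $K_t>2L_t$ and $s_{t,K_t-2L_t}\le s_t+s_t^q$ for large $t$.

Convergence of the parameters uses one more condition:

$$s_t\le\Gamma_t^{-q}\quad\text{for large }t.\tag{4}$$

The following schedule is $q$-admissible and satisfies (4) **for every $q$**:

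$$\gamma_t=\gamma/t,\qquad s_t=\bar s\,e^{-\sqrt{\log t}}.\tag{5}$$

For unrolling, take either $K_t=t$ and $s_{t,k}=s_k$, or $K_t=2L_t+1$ and $s_{t,k}=s_t$. With the second choice, the powers $\gamma_t=\gamma t^{-b}$ and $s_t=\bar s t^{-a}$ also qualify when $b\le1$ and $q(1-b)<a<b/q$.

### 3.1 Convergence and Approximation Quality

**Theorem 3.1.** Suppose Assumptions 3.1 and 3.2 hold. There are $q,\theta,\delta>0$ and a finite set $\mathcal V\subset\mathbb R$, depending only on the model, such that every run of Algorithm 1 with a $q$-admissible schedule has the following properties.

1. $\|u^t-\mathcal T(u^t,\omega^t)\|=O(\sqrt{s_t})$, and $\ell(u^t,\omega^t)$ converges to some $\bar\ell\in\mathcal V$.
2. If (4) holds, then $\omega^t$ converges to some $\bar\omega$, and
$$\|\omega^t-\bar\omega\|+|\ell(u^t,\omega^t)-\bar\ell|=O(\Gamma_t^{-\theta}).$$
3. If $(\bar u,\bar\omega)$ is a cluster point and $\varphi$ is continuous at $\bar\omega$, then $\ell(\bar u,\bar\omega)=\varphi(\bar\omega)$.
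4. For each $y\in\mathbb R$ there is an epoch $t_y$, depending also on the model and the schedule, such that $t_0\ge t_y$ and $\varphi(\omega^{t_0})\le y$ imply $\bar\ell\le y$. For $y=\min\varphi+\delta$, they imply that every cluster point is a global solution of (1).

Suppose the losses are strictly convex in $u$ and (4) holds. Then the best fixed point at $\bar\omega$ is unique. So the whole pair $(u^t,\omega^t)$ converges in the situation of part 3, and in the global case of part 4.

Part 4 covers solutions that $\nabla\varphi$ cannot detect. For example, take $\mathcal D=(1-\omega^2)u$, $\ell=\frac12(u-1)^2+\omega/4$, $U=[-2,2]$ and $\Omega=[-1,1]$. Then $\varphi(\omega)=\frac12+\frac\omega4$ for $\omega\ne0$, while the minimum is $\varphi(0)=0$.

### 3.2 Stationary Analysis

For $s>0$, the map $\Phi_i(\cdot,x)$ is a contraction (Lemma A.1). Let $\hat u_i(x)$ be its fixed point, and put $f(x)=\ell(\hat u(x),\omega)$. Let $\mathcal H_i(x)$ be the convex hull of all vectors

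$$\nabla_\omega\ell_i+\sum_{k\ge1}B_k^\top A_{k-1}^\top\cdots A_1^\top\nabla_u\ell_i,\qquad (A_k,B_k)\in\mathcal J_i(\hat u_i(x),x),\tag{6}$$

with the gradients evaluated at $(\hat u_i(x),\omega)$. With $\mathcal N_\Omega$ the normal cone, define

$$\mathcal H(x)=\sum_i\mathcal H_i(x)+\mathcal N_\Omega(\omega),\qquad \chi(x)=\operatorname{dist}(0,\mathcal H(x)).$$

Thus $\chi$ measures stationarity of the regularized problem under backpropagation of infinite depth.

**Definition 3.2.** A pair $(\bar u,\bar\omega)$ is *stationary* if there are $x_k\to(0,\bar\omega)$ with positive weights such that $\hat u(x_k)\to\bar u$ and $\chi(x_k)\to0$.

**Theorem 3.2.** In the setting of Theorem 3.1, every cluster point $\bar\omega$ of $(\omega^t)$ belongs to a stationary cluster point $(\bar u,\bar\omega)$ of $(u^t,\omega^t)$. Every stationary pair $\bar z=(\bar u,\bar\omega)$ is feasible for (1), has $\ell(\bar z)\in\mathcal V$, and satisfies the following.

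1. If $\bar\omega$ lies outside a fixed tame set $\Sigma$ of dimension less than $p$, then $\ell(\bar z)=\varphi(\bar\omega)$ and $\nabla\varphi(\bar\omega)=0$.
2. Suppose that the losses are strongly convex, $\eta=0$, and $\bar z$ is interior to $U^m\times\Omega$. Suppose that near $\bar z$ the maps $\mathcal D_i,G_\omega,\nabla\ell_i$ are $C^1$ and the Jacobian in Assumption 3.2 is the classical one. Put $F(u,\omega)=u-\mathcal T(u,\omega)$. Then there are $z_k\to\bar z$ and multipliers $\nu_k$ with
$$\nabla\ell(z_k)+DF(z_k)^\top\nu_k\to0,\qquad \|\nu_k\|\,\|F(z_k)\|\to0.\tag{7}$$
3. If, in addition, $DF$ is Lipschitz and $\operatorname{dist}(z,F^{-1}(0))\le C\|F(z)\|$ near $\bar z$, then $\nabla\ell(\bar z)+DF(\bar z)^\top\nu=0$ for some $\nu$.

Condition (7) implies the complementary approximate KKT condition of [18].

The set $\Sigma$ cannot be omitted. Take $U=[-1,1]$, $\Omega=[-\frac12,\frac12]$, $G_\omega=1$, $\ell=\frac12(u-1)^2$ and $\mathcal D=u-\frac13(\operatorname{Proj}_U(u)^3-\omega^3)$. The only fixed point is $u=\omega$, so $\varphi'(0)=-1$. But $B=0$ at $\omega=0$, so a run started there never moves.

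### 3.3 Convergence without Aggregation

For contractions, aggregation can be dropped. The sequence $s_t$ then only sets the clipping radius or the depth.

**Proposition 3.1.** Suppose Assumptions 3.1 and 3.2 hold, except that the losses need not be convex. Suppose the Lipschitz constants of $\mathcal D_i(\cdot,\omega)$ and the norms in Assumption 3.2 are at most $\bar\rho<1$. Take $\mu=0$ and the schedule (5). Then $(u^t,\omega^t)$ converges to a feasible pair $(\bar u,\bar\omega)$ with $0\in\mathcal H(\bar\omega)$, where $\mathcal H$ no longer depends on $s$.

All proofs are in the appendices.

## 4 Applications

**Spectrally normalized networks.** The normalization $W\mapsto W/\max\{1,\|W\|_2\}$ is semialgebraic and Lipschitz. ReLU and sorting activations are semialgebraic, and tanh is analytic. Each layer has generalized state derivatives of norm at most one, so layerwise backpropagation satisfies Assumption 3.2. This remains true in the metric $G_\omega$ after the conjugation by $G_\omega^{1/2}$ used in [1].

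**Regularized problems.** A proximal gradient step for least squares with an $\ell_1$ penalty consists of affine maps and soft thresholding. It is semialgebraic, locally Lipschitz in its parameters, and non-expansive for the usual step sizes. Its composition with a network as above is covered whenever it has a fixed point in $U$ for each $\omega\in\Omega$. The forward matrix may have a kernel, and the iterates may sit on the thresholds.

**Constrained problems.** For an augmented Lagrangian operator, the state contains a multiplier that the loss ignores. The loss is then only convex, and the results apply with $\eta=1$ once Assumptions 3.1 and 3.2 hold. The multiplier need not be unique.

## 5 Conclusions

For tame non-expansive models, slowly vanishing aggregation makes the training parameters converge, even with one forward and one backward step per update.

The result has limits. The exponents $q$ and $\theta$ depend on the model, and the universal schedule (5) gives only a logarithmic rate for $\omega^t$. The inner weights $s/(k+1)$ of [1] and adaptive optimizers are not covered. At a discontinuity of $\varphi$, we prove in general only that the cluster points of $u^t$ are fixed points with a common loss.

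## Appendix A: Preliminaries

The constants $C,c>0$ may change between lines. From Appendix C on they may depend on the schedule, and they depend on the run only in the proof of Theorem 3.1(2). We write $\mathbb B$ for a closed unit ball and $X=[0,\bar s]\times\Omega$.

We use the following standard facts about tame sets [16].

- Sets defined by first-order formulas from tame data are tame, and tame selections exist.
- The domain of a tame map splits into finitely many tame $C^1$ manifolds on which the map is $C^1$. For a nonempty tame set $Y$, the set $\overline Y\setminus Y$ has smaller dimension than $Y$.
- A tame $C^1$ function on a tame manifold has finitely many critical values.
- A tame function of one variable is piecewise $C^1$ and monotone, with a number of pieces that is bounded in tame families. It has convergent one-sided Puiseux expansions.

**Lemma A.1.** Let $x=(s,\omega)$ and $x'$ be points of $X$ with positive weights.

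1. $\Phi_i(\cdot,x)$ is a $(1-cs^2)$-contraction for $\|\cdot\|_{G_\omega}$. For $u\in U$ and $(A,B)\in\mathcal J_i(u,x)$, we have $\|A\|_{G_\omega}\le1-cs^2$ and $\|B\|\le C$. For strongly convex losses, $s^2$ can be replaced by $s$.
2. $\|\hat u(x)-\hat u(x')\|+|f(x)-f(x')|\le Cs^{-2}\|x-x'\|$.
3. $\|\hat u(x)-\mathcal T(\hat u(x),\omega)\|^2\le Cs$ and $f(x)\le\varphi(\omega)+Cs$.

*Proof.* Let $a,a'$ be the projections of a point $v$ onto $U$ in two metrics $G,G'$. Their variational inequalities give $\|a-a'\|_G^2\le\langle(G-G')(a'-v),a'-a\rangle$. So the projection is jointly locally Lipschitz, and $\Phi_i$ is Lipschitz on $U\times X$. Moreover, $\mathcal J_i$ has a compact tame graph over $U\times X$ and is conservative for each fixed $s$.

The state derivatives of the bracket in (2) have the form $I-sG_\omega^{-1}Q$, with $Q$ symmetric and $csI\preceq Q\preceq(L_\ell+1)I$. These matrices are $G_\omega$-self-adjoint with spectrum in $[0,1-cs^2]$. For strongly convex losses, $Q\succeq cI$. The projection and $\mathcal T_i$ are non-expansive, as are their generalized state derivatives. This proves part 1.

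Part 2 follows from
$$\|\hat u_i(x)-\hat u_i(x')\|_{G_\omega}\le(1-cs^2)\|\hat u_i(x)-\hat u_i(x')\|_{G_\omega}+C\|x-x'\|.$$

For part 3, let $u=\hat u_i(x)$ and let $a\in U$ be a fixed point of $\mathcal T_i$. The projection inequality and non-expansiveness give
$$\mu s\langle\nabla_u\ell_i(u,\omega)+\eta su,a-u\rangle\ge(1-\mu)\langle u-\mathcal T_iu,u-a\rangle_{G_\omega}\ge\tfrac{1-\mu}2\|u-\mathcal T_iu\|_{G_\omega}^2.$$
The left side is at most $Cs$, which bounds the residual. It is also nonnegative, so convexity gives $\ell_i(a,\omega)\ge\ell_i(u,\omega)-Cs$. ∎

## Appendix B: Geometry of the Regularized Problems

**Lemma B.1.** There are closed tame sets $\{0\}\times\Omega\subset Z_0\subset\dots\subset Z_{p+1}=X$ with the following properties. The set $Z_0\cap\{s>0\}$ is finite. Each $M_j=Z_j\setminus Z_{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. On $M_j$, the map $\hat u$ is $C^1$, and the set-valued maps $\mathcal J_i(\hat u_i(x),x)$ and $\mathcal N_\Omega(\omega)\cap\mathbb B$ are continuous.

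*Proof.* We use downward induction. Suppose $Y=Z_j\cap\{s>0\}$ has dimension at most $j$. After removing a relatively closed tame set of dimension less than $j$, it is a $j$-dimensional $C^1$ manifold, possibly empty, on which $\hat u$ is $C^1$.

The set-valued maps are bounded and have closed graphs there. Such maps are continuous outside a meager set [17, Thm. 5.55]. Their discontinuity set is also tame, so it has dimension less than $j$. Remove its closure, call the remainder $M_j$, and put $Z_{j-1}=Z_j\setminus M_j$. ∎

Choose $s_*>0$ so that $(0,2s_*]$ contains no critical value of the coordinate $s$ on any $M_j$, and no weight of a point of $Z_0$. For $x\in M_j$ with $s\le s_*$, let $\Pi_x$ be the orthogonal projection onto $V_x=\{v:(0,v)\in T_xM_j\}$. There are unique $w(x)\perp V_x$, $h(x)\in V_x$ and $e(x)\in\mathbb R$ such that

$$v=\Pi_xv+r\,w(x),\qquad df_x(r,v)=\langle h(x),v\rangle+r\,e(x)\qquad\text{for all }(r,v)\in T_xM_j.\tag{8}$$

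Here $h$ is the gradient along the manifold at fixed weight. The quantities $w$ and $e$ describe how the manifold and the loss move with the weight. All three are tame, and $\|h\|\le Cs^{-2}$ by Lemma A.1.

We claim that

$$\Pi_xg=h(x)\ \text{ for all }g\in\mathcal H(x),\qquad\text{and hence}\qquad\|h(x)\|\le\chi(x).\tag{9}$$

Take a $C^1$ curve in $M_j$ with constant weight and velocity $(0,v)$ at $x$. Differentiate $\hat u_i=\Phi_i(\hat u_i,\cdot)$ along it. The conservative chain rule holds at almost every time, and hence at every time by the continuity in Lemma B.1. With $\xi=D\hat u_i(x)(0,v)$, this gives $Bv=\xi-A\xi$ for all $(A,B)\in\mathcal J_i(\hat u_i(x),x)$. Therefore $\sum_kA_1\cdots A_{k-1}B_kv$ telescopes to $\xi$. Normal vectors of $\Omega$ are orthogonal to $v$, because the curve stays in $\Omega$ in both directions. So $\langle g,v\rangle=df_x(0,v)$, which is (9).

Call $x\in M_j$ *$\varepsilon$-regular* if $s\le s_*$ and $\operatorname{dist}(x,Z_{j-1})\ge\varepsilon$.

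**Lemma B.2.** There is $N\ge2$ such that the following holds for all small $\varepsilon$ and all $\varepsilon$-regular $x\in M_j$.

1. If $x'=x+(r,v)\in Z_j$ and $\|x'-x\|\le\varepsilon^N$, then
$$\|v-\Pi_xv-rw(x)\|+|f(x')-f(x)-\langle h(x),v\rangle-re(x)|\le\varepsilon\|x'-x\|.$$
2. If $(u',x')\in U\times X$ is within $\varepsilon^N$ of $(\hat u_i(x),x)$, then
$$\mathcal J_i(u',x')\subset\mathcal J_i(\hat u_i(x),x)+\varepsilon\mathbb B,\qquad \mathcal N_\Omega(\omega')\cap\mathbb B\subset\mathcal N_\Omega(\omega)+\varepsilon\mathbb B.$$

*Proof.* Fix $\varepsilon$. The $\varepsilon$-regular points form a compact subset of $M_j$, near which $Z_j$ coincides with $M_j$. Part 1 holds with some positive radius in place of $\varepsilon^N$, by (8) and uniform differentiability on compact sets.

Part 2 also holds with some positive radius. Otherwise, a convergent sequence of counterexamples would contradict the closed graphs together with continuity along $M_j$.

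The supremum of the valid radii in $(0,\varepsilon/2]$ is a positive tame function of $\varepsilon$. By its Puiseux expansion, it exceeds some power $\varepsilon^N$ for small $\varepsilon$. ∎

The next estimates are uniform as the weight tends to zero.

**Lemma B.3.** After decreasing $s_*$, there are $\beta\in(0,1]$, $\vartheta\in(\frac12,1)$ and a finite set $\mathcal V$ such that, for all $x\in X$ with $0<s\le s_*$,

$$s\|w(x)\|\le Cs^\beta,\qquad s|e(x)|\le Cs^\beta(1+\|h(x)\|),\tag{10}$$

$$\operatorname{dist}(f(x),\mathcal V)^\vartheta\le C(\|h(x)\|+s^\beta).\tag{11}$$

*Proof.* Let
$$\Theta(s)=\sup_{\omega\in\Omega}\min\Big\{1,\ s\|w\|+\frac{s|e|}{1+\|h\|}\Big\}.$$
Choose a tame curve $\omega(s)$ that attains at least half of this supremum. For small $s$, the curve $(s,\omega(s))$ is $C^1$ and lies in one $M_j$. Both $\omega(s)$ and $\phi(s)=f(s,\omega(s))$ are bounded, so their Puiseux expansions give $\|\omega'\|+|\phi'|\le Cs^{\beta-1}$ for some $\beta\in(0,1]$. By (8), $\|w\|\le\|\omega'\|$ and $|e|\le|\phi'|+\|h\|\|\omega'\|$. Thus $\Theta(s)\le Cs^\beta<1$ for small $s$, which proves (10).

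For (11), let $I$ be a compact interval containing the range of $f$. For $y\in I$, put
$$\psi(s,y)=\inf\big(\{1\}\cup\{\|h(s,\omega)\|:f(s,\omega)=y\}\big),\qquad \psi_0(y)=\lim_{s\downarrow0}\psi(s,y).$$
Where $\psi<1$, choose tamely a point $\omega(s,y)$ with $f=y$ and $\|h\|\le\psi+s$.

For fixed $s$, the curve $y\mapsto\omega(s,y)$ splits into boundedly many $C^1$ pieces, each lying in one $M_j$ and having monotone coordinates. Their total length is therefore bounded independently of $s$. On each piece,
$$1=\langle h,\partial_y\omega\rangle\le(\psi+s)\|\partial_y\omega\|.$$
Hence $\int_I(\psi+s)^{-1}dy\le C$, and Fatou's lemma gives $\int_I\psi_0^{-1}dy<\infty$. In particular, the tame function $\psi_0$ has finitely many zeros.

Away from these zeros, let $\rho(y)>0$ be the supremum of the numbers $s'\le s_*$ such that $\psi(s,y)\ge\psi_0(y)/2$ for all $s<s'$. Let $\mathcal V$ consist of the endpoints of $I$, the zeros of $\psi_0$, and the discontinuities of $\psi_0$ and $\rho$. Write $d=\operatorname{dist}(y,\mathcal V)$. Puiseux expansions at the points of $\mathcal V$ give
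$$\psi_0(y)\ge cd^\vartheta,\qquad \rho(y)\ge cd^{N'}$$
for some $N'>0$. Integrability of $1/\psi_0$ lets us take $\vartheta\in(\frac12,1)$.

Now put $y=f(x)$ and suppose $d>0$. If $s<\rho(y)$, then $\|h(x)\|\ge cd^\vartheta$. Otherwise $d\le Cs^{1/N'}$. Decreasing $\beta$ gives (11). ∎

## Appendix C: The Training Dynamics

Fix

$$q\ge\max\Big\{7+8(N+3)^{p+1},\ \frac{2\vartheta}{\beta(2\vartheta-1)}\Big\}\tag{12}$$

and a $q$-admissible schedule. Let $t_1$ be the larger of $t_0$ and a sufficiently large threshold that depends only on the model and the schedule. We call the epochs $t\ge t_1+L_{t_1}$ *late*.

**Lemma C.1.** During an epoch $t\ge t_1$, the point $(s,\omega)$ moves by at most $C\gamma_ts_t^{-3}$. In a late epoch,
$$\|u^t-\hat u(x^t)\|\le Cs_t^{q-7},$$
and clipping is inactive. For unrolling, the same bound holds for $\|u_{(k)}-\hat u_i(x^t)\|$ when $k\ge K_t-L_t$.

*Proof.* Both rules give $\|g\|\le Cs_t^{-3}$, by clipping or by summing a geometric series. Together with (3), this proves the first claim. Over one epoch, $\hat u$ therefore moves by at most $Cs_t^{q-5}$, and the metric changes by a factor at most $1+Cs_t^{q-3}$.

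For the single loop, put $y_t=\|u_i^t-\hat u_i(x^t)\|_{G_{\omega^t}}$ and $z_t=\|\lambda_i^t\|_{G_{\omega^t}^{-1}}$. Clipping is a radial shrinkage and increases no norm. Lemma A.1 gives
$$y_{t+1}\le(1-cs_t^2)y_t+Cs_t^{q-5},\qquad z_{t+1}\le(1-cs_t^2)z_t+C.$$
By (3), both $r_t=s_t^{7-q}y_t$ and $r_t=s_t^2z_t$ satisfy $r_{t+1}\le(1-cs_t^2)r_t+Cs_t^2$, with $r_{t_1}\le Cs_{t_1}^{-q}$.

During the next $L_{t_1}$ epochs we have $s_t\ge s_{t_1}/2$. So the initial value is multiplied by at most $e^{-c/s_{t_1}}$, and $r_t\le C$ in all late epochs. This gives the bound on $y_t$. It also shows that the vector being clipped has norm at most $Cs_t^{-2}<s_t^{-3}$.

For unrolling, each of the last $2L_t$ steps multiplies the distance to $\hat u_i(s_t,\omega)$ by at most $1-cs_t^2$ and adds at most $Cs_t^q$. For $k\ge K_t-L_t$, that distance is at most $C(e^{-c/s_t}+s_t^{q-2})$. The claims follow. ∎

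The single-loop direction $g$ need not be close to any hypergradient. The next lemma shows that its time average is.

**Lemma C.2.** Let $a<b$ be late epochs, $\sigma=s_a$ and $\tau=\sum_{a\le t<b}\gamma_t\le2$. Suppose $\varepsilon\le\sigma^3$ and $\sigma^{q-7}\le\varepsilon^{N+1}$. Let $x$ be $\varepsilon$-regular, with $\|x^t-x\|\le\varepsilon^{N+1}$ for $a\le t\le b$. Then some $\bar g\in\mathcal H(x)$ satisfies
$$\|\omega^b-\omega^a+\tau\bar g\|\le C\sigma^{-5}(\varepsilon\tau+\gamma_a).$$

*Proof.* By (3), the weights $s_t$ for $a\le t\le b$, and the weight of $x$, are comparable to $\sigma$. By Lemmas A.1 and C.1, the evaluation points for sample $i$ are within $C\sigma^{-2}\varepsilon^{N+1}\le\varepsilon^N$ of $(\hat u_i(x),x)$. For unrolling, this refers to the last $L_t$ steps.

Each update has the form $\omega^+=\omega-\gamma_t(g+\nu)$, with $\nu\in\mathcal N_\Omega(\omega^+)$ and $\|\nu\|\le\|g\|\le C\sigma^{-3}$. By Lemma B.2, $\nu$ is within $C\varepsilon\sigma^{-3}$ of the normal cone at $x$, which is convex. It remains to fix a sample $i$, with directions $g_t$, and to bound the distance from $\sum_t\gamma_tg_t$ to $\tau\mathcal H_i(x)$.

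Replace each pair $(A,B)$ at these evaluation points by a nearest pair $(\tilde A,\tilde B)\in\mathcal J_i(\hat u_i(x),x)$. Replace the loss gradients by those in (6). Each change is $O(\varepsilon)$. Any product of $k$ matrices $\tilde A$ has norm at most $C\rho^k$, where $\rho=1-c\sigma^2$.

*Unrolling.* The backward vectors have norms summing to $O(\sigma^{-2})$. Each replacement error is propagated with total gain $O(\sigma^{-2})$. So the last $L_t$ terms of $g_t$ change by $O(\varepsilon\sigma^{-4})$ in total, and they become the first $L_t$ terms of a series (6). The other terms of $g_t$ and the tail of that series are $O(\sigma^{-2}e^{-c/\sigma})=O(\varepsilon)$. Convexity of $\mathcal H_i(x)$ finishes this case.

*Single loop.* Define $\tilde\lambda_a=0$ and $\tilde\lambda_{t+1}=\tilde A_t^\top\tilde\lambda_t+\nabla_u\ell_i$. Since clipping is inactive,
$$\|\lambda_i^t-\tilde\lambda_t\|\le C\sigma^{-3}\rho^{t-a}+C\varepsilon\sigma^{-5}.$$
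Up to the allowed error, $\sum_t\gamma_tg_t$ therefore equals $\tau\nabla_\omega\ell_i+\sum_t\gamma_t\tilde B_t^\top\tilde\lambda_t$.

Extend the sequence of pairs arbitrarily in $\mathcal J_i(\hat u_i(x),x)$ for $t\ge b$. Put $\gamma_t'=\gamma_t$ for $t<b$ and $\gamma'_t=0$ otherwise. Exchanging sums gives
$$\sum_{t=a}^{b-1}\gamma_t\tilde B_t^\top\tilde\lambda_t=\sum_{l=a}^{b-1}\sum_{k\ge1}\gamma'_{l+k}\,d_{l,k},\qquad d_{l,k}=\tilde B_{l+k}^\top\tilde A_{l+k-1}^\top\cdots\tilde A_{l+1}^\top\nabla_u\ell_i.$$
Monotonicity of the steps gives $\sum_l|\gamma_l-\gamma'_{l+k}|\le k\gamma_a$. Replacing $\gamma'_{l+k}$ by $\gamma_l$ thus costs at most $C\gamma_a\sum_kk\rho^{k-1}\le C\gamma_a\sigma^{-4}$. Finally, each $\nabla_\omega\ell_i+\sum_kd_{l,k}$ has the form (6), so their weighted average lies in $\mathcal H_i(x)$. ∎

**Proposition C.3 (Descent).** Let $a<b$ be late epochs with $\sum_{a\le t<b}\gamma_t\le2$, and put $\sigma=s_a$. There are points $\tilde x^t$ with $\|\tilde x^t-x^t\|\le\sigma^3$ such that, with $E=\sum_{a\le t<b}\gamma_t\|h(\tilde x^t)\|^2$,

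$$f(x^b)\le f(x^a)-\tfrac12E+C\sigma^\beta,\tag{13}$$

$$\max\Big\{\|\omega^b-\omega^a\|,\ \sum_{a\le t<b}\gamma_t\chi(\tilde x^t)\Big\}\le\sqrt{2E}+C\sigma^\beta.\tag{14}$$

*Proof.* We cut $[a,b]$ into short pieces whose two endpoints lie very close to one manifold $M_j$. The trajectory may cross kinks freely between the endpoints. The *duration* of an interval $[a',b']$ is $\sum_{a'\le t<b'}\gamma_t$.

**Step 1: scales.** Put $\varepsilon_1=\sigma^8$, $\tau_j=\varepsilon_j^{N+2}$ and $\varepsilon_{j+1}=\varepsilon_j^{N+3}$ for $j=1,\dots,p+1$. By (12) and Lemma C.1, the numbers $\sigma^{q-7}$, $\gamma_t$ and $\|x^{t+1}-x^t\|$ are all at most $\varepsilon_{p+2}$.

Call an interval *$j$-clear* if $\operatorname{dist}(x^t,Z_{j-1})\ge2\varepsilon_j$ at all its epochs, including the endpoints. The interval $[a,b]$ is $1$-clear, because its weights are comparable to $\sigma$.

**Step 2: decomposition.** At level $j$, cut each remaining $j$-clear interval into consecutive windows of duration at most $\tau_j$. All but the last window of each interval can be given duration at least $\tau_j/2$.

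In each window, look for epochs with $\operatorname{dist}(x^t,Z_j)\le3\varepsilon_{j+1}$. If there are none, the window is $(j+1)$-clear and passes to the next level. Otherwise, let $a'$ and $b'$ be the first and last such epochs, and call $[a',b']$ a *core of level $j$*. The parts of the window before and after the core pass to the next level. They are $(j+1)$-clear if they have positive duration, because one epoch moves the point by at most $\varepsilon_{j+1}$. Intervals of zero duration are discarded.

Since $Z_{p+1}=X$, nothing remains after level $p+1$. So the cores partition the steps from $a$ to $b$. The number $n_j$ of windows at level $j$ satisfies $n_j\le4/\tau_j+2n_{j-1}$, with $n_0=1$. Hence $n_j\le C/\tau_j$.

**Step 3: one core.** Let $[a',b']$ be a core of level $j$ and duration $\tau'$. Let $x,x'\in Z_j$ be nearest to $x^{a'},x^{b'}$. Then $x$ is an $\varepsilon_j$-regular point of $M_j$. Throughout the core,
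$$\|x^t-x\|\le3\varepsilon_{j+1}+C\sigma^{-3}\tau_j\le\varepsilon_j^{N+1}.$$
Set $\tilde x^t=x$ for $a'\le t<b'$.

Write $\Delta s,\Delta\omega,\Delta f$ for the increments over the core. We have
$$x'-x=(\Delta s,\Delta\omega)+O(\varepsilon_{j+1}),\qquad \|x'-x\|\le C(\sigma^{-3}\tau'+\varepsilon_{j+1}).$$
At $x$, the quantities $\|h\|,\|w\|,|e|$ are $O(\sigma^{-3})$ by (10) and the bound on $h$. Lemma B.2(1) and Lemma A.1(2) give
$$\Delta\omega=\Pi_x\Delta\omega+w\Delta s+O(\sigma^{-3}\kappa),\qquad \Delta f=\langle h,\Delta\omega\rangle+e\Delta s+O(\sigma^{-3}\kappa),$$
where $\kappa=\varepsilon_j\tau'+\varepsilon_{j+1}$.

Lemma C.2 gives $\Delta\omega=-\tau'\bar g+O(\sigma^{-5}\kappa)$ with $\bar g\in\mathcal H(x)$. By (9), $\Pi_x\bar g=h$. Since $\|h\|\le C\sigma^{-2}$, we obtain
$$\Delta\omega=-\tau'h+w\Delta s+O(\sigma^{-7}\kappa),\qquad \Delta f=-\tau'\|h\|^2+e\Delta s+O(\sigma^{-7}\kappa),$$
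and also $\tau'\chi(x)\le\|\Delta\omega\|+O(\sigma^{-7}\kappa)$.

By (3), $|\Delta s|\le C\sigma\tau'$. So (10) yields
$$\|w\Delta s\|\le C\sigma^\beta\tau',\qquad |e\Delta s|\le C\sigma^\beta(1+\|h\|)\tau'\le\big(\tfrac12\|h\|^2+C\sigma^\beta\big)\tau'.$$

**Step 4: summation.** Over all cores,
$$\sum\sigma^{-7}\kappa\le\sigma^{-7}\sum_j(2\varepsilon_j+n_j\varepsilon_{j+1})\le C\sigma^{-7}\varepsilon_1=C\sigma.$$
Summing the estimates for $\Delta f$ proves (13). Summing the other two, and using $\sum_t\gamma_t\|h(\tilde x^t)\|\le\sqrt{2E}$, proves (14). ∎

## Appendix D: Proofs of the Main Results

### D.1 Proof of Theorem 3.1

Cut the late epochs into consecutive blocks $[a_k,a_{k+1}]$, $k\ge1$, with durations in $[1,2]$. Put $f_k=f(x^{a_k})$. Take a sequence $\zeta_k\to0$ with $\zeta_k\ge C_1s_{a_k}^\beta$, where $C_1$ is a large constant, and set
$$\Delta_k=f_k-f_{k+1}+\zeta_k.$$
By (13), $\Delta_k\ge\zeta_k/2$.

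For $t$ in block $k$, apply Proposition C.3 to $[a_k,t]$, to $[t,a_{k+1}]$ and to the whole block. The first two applications give
$$f_{k+1}-Cs_{a_k}^\beta\le f(x^t)\le f_k+Cs_{a_k}^\beta.$$
Hence $E\le2\Delta_k$ in all three, and

$$|f(x^t)-f_k|\le\Delta_k,\qquad \|\omega^t-\omega^{a_k}\|\le C\sqrt{\Delta_k}.\tag{15}$$

The block has duration at least one. By (14), one of its points $\tilde x^t$, which we call $x_k$, therefore satisfies

$$\|h(x_k)\|\le\chi(x_k)\le C\sqrt{\Delta_k}.\tag{16}$$

Lemma A.1(2) and (15) give $|f(x_k)-f_k|\le C\Delta_k$. Apply (11) at $x_k$. Since $2\vartheta>1$ and $\Delta_k$ is bounded, we obtain

$$c\operatorname{dist}(f_k,\mathcal V)^{2\vartheta}\le\Delta_k=f_k-f_{k+1}+\zeta_k.\tag{17}$$

**Part 1.** Take $\zeta_k=C_1s_{a_k}^\beta$. Let $y\notin\mathcal V$ and $d=\frac12\operatorname{dist}(y,\mathcal V)$. By (17),

$$\zeta_k\le\min\{d,cd^{2\vartheta}\}\ \text{ and }\ f_k\le y\quad\Longrightarrow\quad f_{k+1}\le y.\tag{18}$$

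Indeed, either $f_k\le y-d$ or $\operatorname{dist}(f_k,\mathcal V)\ge d$.

So $(f_k)$ crosses each level outside $\mathcal V$ upward only finitely often. Being bounded, it converges to some $\bar\ell$. Then $\Delta_k\to0$, and (17) gives $\bar\ell\in\mathcal V$. By (15) and Lemma C.1, $\ell(u^t,\omega^t)\to\bar\ell$. The residual bound follows from Lemmas A.1(3) and C.1. In particular, all cluster points are feasible.

**Part 2.** Put $r=2\vartheta/(2\vartheta-1)$. On block $k$, $\Gamma_t$ is comparable to $k$. By (4) and (12), we may take $\zeta_k=C_2k^{-r}$. Define
$$R_k=\sum_{l\ge k}\Delta_l=f_k-\bar\ell+\sum_{l\ge k}\zeta_l.$$
For large $k$, $\operatorname{dist}(f_k,\mathcal V)=|f_k-\bar\ell|$. Since $2\vartheta(r-1)=r$, we also have $(\sum_{l\ge k}\zeta_l)^{2\vartheta}\le C\zeta_k\le C\Delta_k$. Thus (17) gives
$$R_k^{2\vartheta}\le C\Delta_k=C(R_k-R_{k+1}).$$

By convexity, $R_{k+1}^{1-2\vartheta}-R_k^{1-2\vartheta}\ge c$, so $R_k=O(k^{-1/(2\vartheta-1)})$. By concavity,
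$$\sqrt{\Delta_k}\le C\Delta_kR_k^{-\vartheta}\le C\big(R_k^{1-\vartheta}-R_{k+1}^{1-\vartheta}\big).$$
Summing and using (15) shows that $\omega^t$ converges, with error $O(R_k^{1-\vartheta})$ on block $k$. The error of the loss there is $O(k^{-1/(2\vartheta-1)})$, by the definition of $R_k$, (15) and Lemma C.1. Take $\theta=(1-\vartheta)/(2\vartheta-1)$.

**Part 3.** Feasibility gives $\bar\ell=\ell(\bar u,\bar\omega)\ge\varphi(\bar\omega)$. The bound $f(x^t)\le\varphi(\omega^t)+Cs_t$ and continuity give the reverse inequality.

**Part 4.** Choose $y'>y$ such that $(y,y']$ misses $\mathcal V$. For large $t_0$ we have $t_1=t_0$, and Lemmas A.1 and C.1 give
$$f_1\le f(x^{t_0})+Cs_{t_0}^{q-8}\le y+Cs_{t_0}\le y'.$$
With $\zeta_k=C_1s_{a_k}^\beta$ and $t_0$ large, (18) applies at level $y'$ for every $k$. So $\bar\ell\le y'$, and $\bar\ell\in\mathcal V$ forces $\bar\ell\le y$.

The minimum of $\varphi$ is attained, because the feasible set is compact. Choose $\delta$ so that $(\min\varphi,\min\varphi+\delta]$ misses $\mathcal V$. Feasibility gives $\bar\ell\ge\min\varphi$. For $y=\min\varphi+\delta$, we conclude that $\bar\ell=\min\varphi$. ∎

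### D.2 Proof of Theorem 3.2

Let $\bar\omega$ be a cluster point. By (15) and (16), a subsequence of the points $x_k$ tends to $(0,\bar\omega)$ with $\chi(x_k)\to0$. Pass to a further subsequence with $\hat u(x_k)\to\bar u$. Each $x_k$ is within $s_{a_k}^3$ of an iterate $x^t$ of its block. By Lemmas A.1 and C.1, $(\bar u,\bar\omega)$ is therefore a cluster point of the run.

Now take any stationary pair, with defining sequence $x_k$. It is feasible by Lemma A.1(3). Its loss lies in $\mathcal V$ by (9) and (11).

**Part 1.** The function $\varphi$ is tame. So it is $C^1$ on an open tame set $O\subset\Omega$ with $\dim(\Omega\setminus O)<p$. Put
$$\Sigma=(\Omega\setminus O)\cup\{\omega\in O:\varphi(\omega)\in\mathcal V,\ \nabla\varphi(\omega)\ne0\}.$$
The second set is a finite union of hypersurfaces, so $\dim\Sigma<p$. If $\bar\omega\notin\Sigma$, the argument for Theorem 3.1(3) gives $\varphi(\bar\omega)=\ell(\bar z)\in\mathcal V$. Hence $\nabla\varphi(\bar\omega)=0$.

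**Part 2.** For large $k$ the projection in (2) is inactive, and $f$ is $C^1$ near $x_k$ by the implicit function theorem. Stack the samples, suppress $k$, and put $\lambda=(I-A^\top)^{-1}\nabla_u\ell$. Then $\mathcal H(x)$ consists of the single vector $\nabla_\omega f=\nabla_\omega\ell+B^\top\lambda$, which tends to zero.

The aggregation direction is the gradient of the loss itself, so
$$\partial_sf=\langle\lambda,\partial_s\Phi\rangle=-\mu\langle\lambda,(I-A^\top)\lambda\rangle_{G_\omega^{-1}}\le-cs\|\lambda\|^2.$$
Here we used $\|A\|_{G_\omega}\le1-cs$. On the other hand, (8) gives $\partial_sf=e-\langle\nabla_\omega f,w\rangle$, and then (10) gives $s\,\partial_sf\to0$. Therefore $s\lambda\to0$.

Let $z=(\hat u(x),\omega)$ and $\Psi=u-\Phi=(1-\mu)F+\mu sG_\omega^{-1}\nabla_u\ell$. At $z$ we have
$$\Psi=0,\qquad D\Psi=(1-\mu)DF+O(s),\qquad \nabla\ell-D\Psi^\top\lambda=(0,\nabla_\omega f).$$
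In particular, $\|F(z)\|=O(s)$. So $\nu=-(1-\mu)\lambda$ satisfies (7).

**Part 3.** Let $z_k'$ be a zero of $F$ nearest to $z_k$. By the error bound, Lipschitz continuity of $DF$ and (7), the vectors $n_k=DF(z_k')^\top\nu_k$ tend to $-\nabla\ell(\bar z)$.

Fix a large $k$ and a direction $d$. As $r\downarrow0$, the error bound provides zeros $z(r)$ of $F$ with
$$\|z(r)-z_k'-rd\|\le Cr\|DF(z_k')d\|+o(r).$$
Since $DF(z_k')(z(r)-z_k')=o(r)$, we obtain
$$|\langle n_k,d\rangle|\le C\|n_k\|\,\|DF(z_k')d\|.$$
Hence $n_k=DF(z_k')^\top\nu_k'$ for some $\nu_k'$ with $\|\nu_k'\|\le C\|n_k\|$. Any cluster point of $(\nu_k')$ is the required multiplier. ∎

### D.3 Proof of Proposition 3.1

With $\mu=0$, the map $\Phi_i$ is a uniform contraction independent of $s$, and its fixed point is that of $\mathcal T_i$. So $f=\varphi$, and Lemma A.1 holds without convexity. The proofs of Theorem 3.1 and of the first statement of Theorem 3.2 use convexity and $\mu>0$ only through that lemma.

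Thus $\omega^t\to\bar\omega$. Since $\hat u$ is now Lipschitz, $u^t\to\hat u(\bar\omega)$. The series (6) converges uniformly, so each $\mathcal H_i$ has a compact graph and $\mathcal H$ has a closed graph. Hence $\chi(x_k)\to0$ gives $0\in\mathcal H(\bar\omega)$. ∎
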